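# THE LABEL DEGREE OF RANK SELECTION: EXACT EXCHANGE RATES BETWEEN IN-CONTEXT LEARNING AND LOW-RANK FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An in-context learner that is linear in the labels cannot exploit low rank. On a rank-$r$ regression task in dimension $d$, it needs $d^2/[r(2d-r)]$ demonstrations for each example used by low-rank (LoRA) fine-tuning. We ask how much nonlinearity removes this penalty, and compute the optimal large-sample exchange rate of estimators of degree $D$ in the labels, for every $(d,r,D)$. Degrees up to $2r$ gain nothing. At degree $2r+1$ the rate is below 2 in every dimension. At higher degrees it is an explicit rational number whose excess over 1 decays as $D^{-(d-r+1)/2}$. We deduce that linear attention, optimized over all weights, widths, heads and registers, asymptotically beats least squares exactly when its depth is at least $\log_3(2r+3)$. Matching finite-sample bounds show how long a lower degree can imitate LoRA before its risk stalls.

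## 1 INTRODUCTION

Anonymous (2027) compares in-context learning with LoRA through an *exchange rate*, the number of demonstrations worth one fine-tuning example. That paper establishes two endpoints. Estimators linear in the labels pay $d^2/[r(2d-r)]$, while factored gradient descent, run to convergence in register tokens, pays 1. It also finds that trained linear transformers reach the LoRA risk in four layers without registers, and it leaves open how much depth an arbitrary network needs.

Every finite linear-attention network is a polynomial in the labels. The two endpoints are therefore the ends of a hierarchy, and we ask: **what is the exchange rate at label degree $D$?**

**Why there is a threshold.** A consistent estimator must return every rank-$r$ matrix unchanged. To improve on least squares, it must also shrink perturbations that raise the rank. Its correction to least squares is thus an *equation* of the set of rank-$r$ matrices. The first such equation compatible with rotations is a Cayley–Hamilton identity of degree $2r+1$. Choosing the best multiple of it is an approximation problem for the Wishart law, which can be solved exactly.

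**Contributions.**

- **The exchange rate at every degree.** We give a closed formula, an optimal estimator, and the sharp rate of approach to parity (Theorem 1).
- **The critical depth of the architecture.** It equals $\lceil\log_3(2r+3)\rceil$, whatever the dimension and noise level. Registers cannot lower it, and polynomial width attains it (Theorem 2).
- **A finite-sample law.** For large $d/r$ and signal-to-noise ratio $\gamma$, the degree needed to stay within a constant factor of the rank-$r$ rate has order $\min\{r,\log\gamma/\log(d/r)\}$ (Theorem 3).

## 2 RELATED WORK

**Exchange rates.** The closest result is Proposition 3 of Anonymous (2027), whose large-sample limit is the case $D=1$ of Theorem 1. The critical depth in that paper describes one algorithm and depends on its initialization. Ours holds over all weights.

**Polynomial estimators.** Schramm & Wein (2022) introduced the low-degree mean squared error, and we use their observation that added noise can be averaged out without raising the degree. Sharp results are known for rank-one models as the dimension grows (Montanari & Wein, 2025; Fu et al., 2026). Zhang (2026) uses Christoffel–Darboux kernels to find degree thresholds for eigenvector approximation, and our finite-sample lower bound uses a related extremal problem.

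Semerjian (2024) reduces invariant matrix denoising to equivariant polynomials, as we do. In his large-dimension limit, coefficients depending on traces bring no gain. In our limit they are essential, since the identity is the only scalar filter $p(ZZ^\top)Z$ that fixes every rank-$r$ matrix. The quantity we compute is a degree-constrained version of the MMSE dimension of Wu & Verdú (2011). We know of no earlier computation of it for this model beyond the linear case.

**Depth and degree.** The bound $3^L$ on the degree of $L$ linear-attention layers is known, as are depth lower bounds for regression and forecasting (Gatmiry et al., 2024; Zhou et al., 2025). Our construction builds on the observation that tokens remain linear in their inputs, with context-dependent coefficients (Vladymyrov et al., 2024). It uses one Newton step for matrix inversion (cf. Fu et al., 2024).

**Matrix orthogonal polynomials.** We use the Laguerre polynomials of Constantine (1966). Notarnicola (2021) applies the same family to expansions of random determinants.

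## 3 PROBLEM SETUP

**Data-generating process.** We keep the model of Anonymous (2027). Let $1\le r<d$ and $W=UA$, where $U\in\mathbb R^{d\times r}$ is Haar orthonormal and $A\in\mathbb R^{r\times d}$ has independent $\mathcal N(0,\tau^2)$ entries. We observe a standard Gaussian $X\in\mathbb R^{K\times d}$ and $Y=XW^\top+E$, with independent $\mathcal N(0,\sigma^2)$ noise. Risk is $\mathbb E\|\hat W-W\|_F^2$.

**Label degree.** An estimator has label degree at most $D$ if, for each $X$, it is a polynomial of degree at most $D$ in $Y$. Its coefficients may depend arbitrarily on $X$ and on all model parameters. Let $R_D(K)$ be the least risk in this class.

**Linear attention.** Demonstrations $(x_i,y_i)$ and a query $(x_q,0)$ are embedded linearly in any width. Any number of fixed register tokens may be added. A layer acts by
$$v\leftarrow v+\sum_hP_h\hat\Gamma Q_hv,\qquad \hat\Gamma=\frac1K\sum_{\text{keys}}v_iv_i^\top ,$$
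and the query is not a key. A linear readout of the query gives $\hat Wx_q$. Let $R^{\rm att}_L(K)$ be the infimum of the risk over all such networks with $L$ layers.

**Exchange rates.** Converged LoRA is reduced-rank regression, whose risk satisfies $mR_{\rm RRR}(m)\to\sigma^2r(2d-r)$ (Anonymous, 2027, Proposition 5). Let $K_D^*(m)$ and $K^*(m,L)$ be the least $K$ for which $R_D(K)$ and $R_L^{\rm att}(K)$, respectively, are at most $R_{\rm RRR}(m)$.

The Bayes risk is positive at each $K$, so both quantities diverge with $m$. Asymptotic upper and lower bounds on $KR(K)/[\sigma^2r(2d-r)]$ therefore give the same bounds on $K^*/m$.

## 4 THE EXCHANGE RATE AT EVERY LABEL DEGREE

Write $(x)_a=x(x+1)\cdots(x+a-1)$, and set
$$\theta=\frac{(d-r+1)(d-r+2)}{(d+1)(d+2)},\qquad
\alpha_a=\frac{a!\,(\frac r2)_a}{(\frac32)_a(\frac d2+2)_a},\qquad
\beta_b=\frac{(\frac12)_b(\frac{r-1}2)_b}{b!\,(\frac{d+3}2)_b}.$$
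For an integer $k$, define
$$\epsilon_k=1-\theta\sum_{\substack{a\ge b\ge0\\ a+b\le k}}(2a-2b+1)\,\alpha_a\beta_b. \tag{1}$$
In particular, $\epsilon_k=1$ for $k<0$.

**Theorem 1 (Degree-indexed exchange rate).** *For every $D\ge1$ and $\sigma,\tau>0$,*
$$\boxed{\ \lim_{m\to\infty}\frac{K_D^*(m)}m=\rho_D:=1+\frac{(d-r)^2}{r(2d-r)}\,\epsilon_k,\qquad k=\Big\lfloor\frac{D-1}2\Big\rfloor-r.\ }$$
*Moreover:*

*(i) $\rho_1=\dots=\rho_{2r}=d^2/[r(2d-r)]$.*

*(ii) $\displaystyle\rho_{2r+1}=1+\frac{(d-r)^2(2d-r+3)}{(d+1)(d+2)(2d-r)}<2$.*

*(iii) With $\nu=(d-r+1)/2$, as $k\to\infty$,*
$$\epsilon_k\sim\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)\,\Gamma(\nu+1)}{\Gamma(\frac r2)\,\Gamma(\nu+\frac12)}\;k^{-\nu}.$$

**Proof idea.** Let $e_i(M)$ be the $i$th elementary symmetric polynomial in the eigenvalues of $M$, and put
$$\chi(M)=\sum_{i=0}^r(-1)^ie_{r-i}(M)M^i. \tag{2}$$
Then $\chi(ZZ^\top)Z=0$ whenever $\operatorname{rank}Z\le r$. We show that it is asymptotically optimal to map the least-squares estimate $Z$ to
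$$Z-q(ZZ^\top)\,\chi(ZZ^\top)Z,$$
where $q$ is a scalar symmetric polynomial in the eigenvalues. To first order, this leaves the $r(2d-r)$ tangential noise directions unchanged. It multiplies the other $(d-r)^2$ by $1-q(T)\det T$, where $T=AA^\top$. The least mean square of this factor is (1). Appendix A gives the proof.

**Table 1.** Exchange rates evaluated from Theorem 1, and the critical depth from Theorem 2.

| $(d,r)$ | $D\le2r$ | $D=2r+1$ | $D=2r+3$ | $D=2r+5$ | $L_c$ |
|---|---|---|---|---|---|
| $(10,2)$ | 2.778 | 1.566 | 1.219 | 1.099 | 2 |
| $(20,3)$ | 3.604 | 1.676 | 1.194 | 1.064 | 2 |
| $(4096,8)$ | 256.25 | 1.996 | 1.004 | 1.000 | 3 |

The constants depend on the Gaussian prior, but the threshold is more general.

**Proposition 1 (Other priors).** *Take any prior on matrices of rank $r$ that has all moments and whose support contains a nonempty relatively open set of such matrices. The least $D$ with $\lim KR_D(K)<\sigma^2d^2$ lies between $r+1$ and $2r+1$. It equals $2r+1$ if the prior is invariant under left and right orthogonal transformations.*

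## 5 CRITICAL DEPTH OVER ALL WEIGHTS

**Theorem 2 (Two-sided depth law).** *For every $L\ge2$,*
$$\boxed{\ \rho_{3^L-2}\ \le\ \liminf_{m\to\infty}\frac{K^*(m,L)}m\ \le\ \limsup_{m\to\infty}\frac{K^*(m,L)}m\ \le\ \rho_{3^L-4}.\ } \tag{3}$$
*The lower bound also holds for $L=1$. For $L\ge2$:*

*(i) The upper limit is strictly below $d^2/[r(2d-r)]$ if and only if*
$$L\ge L_c:=\lceil\log_3(2r+3)\rceil .$$

*(ii) The upper limit is at most $\rho_{3^L-2}+C_{d,r,L}\,\sigma^2/\tau^2$.*

*(iii) All these upper bounds are attained without registers, with weights independent of $K$, and with width and number of heads polynomial in $d$ and $3^L$.*

**Proof idea.** The lower bound follows from Theorem 1 by counting degrees. For the upper bound, $L$ layers can compute any polynomial of degree $(3^L-1)/2$ in the empirical second moments. The matrix $Y^\top Y/K-\sigma^2I$ estimates $WW^\top$ at a cost of one degree, so (2) becomes usable at degree $r+1$. This substitution adds noise, which one further degree removes. See Appendix B.

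**Consequences.** Two layers can exploit ranks up to 3, three layers up to 12, four up to 39, and five up to 120. The rate at depth $L_c$ is already below 2, except possibly when $2r+3$ is a power of 3. In that case one more layer suffices.

By Theorem 1(iii), the two ends of (3) exceed 1 by asymptotically the same constant times $3^{-L(d-r+1)/2}$. Exact parity is thus impossible at any fixed depth, but it is approached quickly. At $(d,r)=(20,3)$, three layers have a limiting rate of at most $\rho_{23}<1.001$.

## 6 WHAT LOW DEGREE CAN AND CANNOT BUY AT FINITE $K$

When $d\gg r$, the singular values of $W$ are nearly equal, so a low-degree filter can be nearly unbiased. The next theorem measures how long this helps.

**Theorem 3 (Finite-sample law).** *There are absolute constants $c,C,C_0>0$ with the following property. Let $r\ge2$, $d\ge C_0r$, $K\ge4d$ and $\gamma:=K\tau^2/\sigma^2\ge16d/r$. For $D\ge1$, put $j=\lfloor(D-1)/2\rfloor$ and*
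$$\Psi(t)=\begin{cases}1+\min\{d/r,\ \gamma\,(tr/d)^j\},&j<r,\\ 1,&j\ge r.\end{cases}$$
*Then*
$$c\,\Psi(c)\ \le\ \frac{K\,R_D(K)}{\sigma^2rd}\ \le\ C\,\Psi(C).$$

For fixed $j<r$, the best estimator follows the rank-$r$ rate until $\gamma\asymp(d/r)^j$. Its risk then stalls, up to constants, while the number of demonstrations grows by a factor $d/r$. After that it follows the least-squares rate. From degree $2r+1$ on, there is no such plateau. The proof is in Appendix C.

## 7 DISCUSSION AND LIMITATIONS

**What is established and what is not.** The label-degree rates and the critical depth are exact as $m\to\infty$ with $(d,r)$ fixed. At a fixed noise level and $L\ge L_c$, the attention rate is only located between two consecutive values of the hierarchy. It tends to the smaller one as $\sigma/\tau\to0$. Theorem 3 shows that the threshold can require a sample size exponential in $r$ to become visible. For attention, that theorem supplies a lower bound only.

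**Scope.** Our weights are untied, set by hand, and depend on $\sigma$ and $\tau$. We report no experiments and do not claim that training finds these weights. Softmax and normalization layers are not polynomial, so the lower bounds do not cover them.

## 8 CONCLUSION

In the large-sample limit, exploiting rank $r$ requires label degree $2r+1$, and that degree already brings in-context learning within a factor of two of LoRA. Linear attention first exploits the rank at depth $\lceil\log_3(2r+3)\rceil$, with or without registers.

## A PROOF OF THEOREM 1

In all appendices we rescale so that $\tau=1$. Let $t_1,\dots,t_r$ be the eigenvalues of $T=AA^\top$. Let $\mathcal V$ be the set of matrices of rank at most $r$, which is the support of $W$.

Write $P_\perp,Q_\perp$ for the projections orthogonal to the column and row spaces of $W$. The normal space of $\mathcal V$ at $W$ is $\{H:H=P_\perp HQ_\perp\}$, of dimension $(d-r)^2$. Its orthogonal complement is the tangent space.

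### A.1 Reduction to denoising

Let $G$ be a standard Gaussian $d\times d$ matrix, and define
$$\mathcal M_D(s)=\min_{\deg F\le D}\mathbb E\|F(W+sG)-W\|_F^2 .$$
The identity map gives $\mathcal M_D(s)\le s^2d^2$.

**Lemma 1.** *The function $\mathcal M_D$ is nondecreasing. For $K\ge d$, with $\lambda_{\min},\lambda_{\max}$ the extreme eigenvalues of $X^\top X$,*
$$\mathbb E\,\mathcal M_D(\sigma\lambda_{\max}^{-1/2})\le R_D(K)\le\mathbb E\,\mathcal M_D(\sigma\lambda_{\min}^{-1/2}).$$
*If $\mathcal M_D(s)/s^2\to c_D$ as $s\to0$, then $KR_D(K)\to\sigma^2c_D$.*

*Proof.* Suppose one observation is a linear function of another plus independent Gaussian noise. Averaging a polynomial estimator over that noise increases neither its degree nor, by Jensen's inequality, its risk. This gives monotonicity.

Given $X$, the least-squares estimate is distributed as $W+\sigma G(X^\top X)^{-1/2}$, and $Y$ is a linear function of it plus an independent residual. Its noise covariance lies between $\sigma^2I/\lambda_{\max}$ and $\sigma^2I/\lambda_{\min}$. The same averaging gives both inequalities.

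After multiplication by $K$, both integrands converge in probability to $\sigma^2c_D$. They are bounded by $\sigma^2d^2K\operatorname{tr}(X^\top X)^{-1}$. The variables $K\operatorname{tr}(X^\top X)^{-1}$ tend to $d$ in probability and have means $Kd/(K-d-1)\to d$, so they are uniformly integrable. ∎

### A.2 Equivariant equations of $\mathcal V$

Call $g$ *equivariant* if $g(O_1ZO_2^\top)=O_1g(Z)O_2^\top$ for all orthogonal $O_1,O_2$.

**Lemma 2.** *An equivariant polynomial map of degree at most $2j+2$ has the form*
$$g(Z)=u_Z(ZZ^\top)Z,\qquad u_Z(x)=\sum_{i=0}^jc_i(ZZ^\top)\,x^i,$$
*where $c_i$ is a symmetric polynomial of degree at most $j-i$ in the eigenvalues. On the normal space, the derivative $g'(W)$ is multiplication by $u_W(0)$.*

*If $g$ vanishes on $\mathcal V$, then*
$$g'(W)[H]=q(T)\det T\cdot P_\perp HQ_\perp \tag{4}$$
*for a symmetric polynomial $q$ of degree at most $j-r$, with $q=0$ if $j<r$. Every such $q$ is attained by a map of degree at most $2j+1$.*

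*Proof.* Take $Z=\operatorname{diag}(z_1,\dots,z_d)$. Equivariance under signed permutations shows that $g(Z)$ is diagonal. It also shows that $g_{11}$ is odd in $z_1$, and even and symmetric in the other variables.

Thus $g_{11}/z_1$ is a polynomial in $z_1^2$ and the power sums $\sum_{l\ge2}z_l^{2i}$, of total degree at most $j$ in the squares. Substituting $\sum_{l\ge2}z_l^{2i}=\operatorname{tr}(ZZ^\top)^i-z_1^{2i}$ gives the stated form on diagonal matrices. The singular value decomposition extends it to all $Z$.

For normal $H$ we have $(W+tH)(W+tH)^\top=WW^\top+t^2HH^\top$ and $WW^\top H=0$. Hence $g'(W)[H]=u_W(0)H$.

If $g$ vanishes on $\mathcal V$, its derivative kills the tangent space. Also $u_W(t_1)=0$ identically as a polynomial in $t_1,\dots,t_r$. Setting $t_1=0$ shows that $t_1$ divides $u_W(0)$. By symmetry so does $t_1\cdots t_r$, which proves (4).

Conversely, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $ZZ^\top$. The $l$th eigenvalue of $\chi(ZZ^\top)$ is the coefficient of $z^r$ in $\prod_i(1+z\lambda_i)/(1+z\lambda_l)$. This is $e_r(\lambda_{-l})$, where $\lambda_{-l}$ omits $\lambda_l$. Hence $\chi(ZZ^\top)Z$ vanishes on $\mathcal V$. Extend $q$ to $d\times d$ matrices by writing it in traces of powers. Then $g(Z)=q(ZZ^\top)\chi(ZZ^\top)Z$ has $u_W(0)=q(T)\det T$. ∎

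**Lemma 3.** *With $k$ as in Theorem 1,*
$$\lim_{s\to0}\frac{\mathcal M_D(s)}{s^2}=r(2d-r)+(d-r)^2\min_{\deg q\le k}\mathbb E\big(1-q(T)\det T\big)^2 .$$

*Proof.* Given $F$, put $g(w)=w-\mathbb EF(w+sG)$. This is a polynomial map of degree at most $D$. Apply Bessel's inequality to the orthonormal system formed by $1$ and the entries of $G$. Gaussian integration by parts gives
$$\mathbb E\|F(W+sG)-W\|_F^2\ \ge\ \mathbb E\|g(W)\|_F^2+s^2\,\mathbb E\|I-g'(W)\|_{\rm HS}^2. \tag{5}$$
The right side is convex in $g$, and the prior is invariant. Averaging over $O(d)\times O(d)$ therefore lets us take $g$ equivariant.

Let $s\to0$ along any sequence, and take the maps $g_s$ arising from optimal estimators. The pairs $(g_s(W),I-g_s'(W))$ lie in a fixed finite-dimensional affine subspace of $L^2$. Since $\mathcal M_D(s)\le s^2d^2$, they are bounded and their first components tend to zero. A subsequence thus converges to the pair of an equivariant $g$ that vanishes on $\mathcal V$. Equations (4) and (5) give the lower bound.

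For the upper bound, take $F=\mathrm{id}-g$ with $g$ from the last part of Lemma 2. Then $F(W+sG)-W=s(I-g'(W))[G]+O(s^2)$ in $L^2$. ∎

### A.3 Solving the Wishart problem

For $p>(r-1)/2$, let $\mu_p$ be the law on positive definite $r\times r$ matrices with density proportional to $(\det V)^{p-(r+1)/2}e^{-\operatorname{tr}V}$. Its Laplace transform is $\det(I+\Theta)^{-p}$, and $T/2\sim\mu_{d/2}$.

For a partition $\kappa$ with at most $r$ parts, let $C_\kappa$ be the zonal polynomial, and put $(p)_\kappa=\prod_i(p-\frac{i-1}2)_{\kappa_i}$. We use the following facts (Constantine, 1966; Muirhead, 1982, §§7.2, 7.3, 7.6).

**(a)** The generalized Laguerre polynomials $\ell_\kappa$ with $|\kappa|\le k$ form a $\mu_p$-orthogonal basis of the symmetric polynomials of degree at most $k$. They satisfy $\mathbb E_{\mu_p}\ell_\kappa^2=|\kappa|!\,C_\kappa(I)\,(p)_\kappa$.

**(b)** For symmetric $\Theta$ with $\|\Theta\|<1$,
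$$\sum_\kappa\frac{\ell_\kappa(V)C_\kappa(\Theta)}{|\kappa|!\,C_\kappa(I)}=\det(I-\Theta)^{-p}\int_{O(r)}e^{-\operatorname{tr}[VO\Theta(I-\Theta)^{-1}O^\top]}\,dO,$$
and $\det(I-\Theta)^{-1}=\sum_\kappa(1)_\kappa C_\kappa(\Theta)/|\kappa|!$.

**(c)** For $\kappa=(a,b)$,
$$\frac{C_\kappa(I_r)}{|\kappa|!}=\frac{4^{a+b}\,(r/2)_\kappa\,(2a-2b+1)}{(2a+1)!\,(2b)!}.$$

**Lemma 4.** *The minimum in Lemma 3 is $\epsilon_k$, and $\epsilon_k\to0$. The minimizer is a combination of the $\ell_\kappa(T/2)$, with $p=d/2+2$, for which $\kappa$ has at most two parts.*

*Proof.* Let $m_i=\mathbb E_{\mu_{d/2}}(\det V)^i$. Weighting $\mu_{d/2}$ by $(\det V)^i/m_i$ gives $\mu_{d/2+i}$. The mean determinant under $\mu_x$ is $\prod_{i=0}^{r-1}(x-i/2)$, so
$$\frac{m_1^2}{m_2}=\prod_{i=0}^{r-1}\frac{d-i}{d+2-i}=\theta.$$

By (a), the functions $\ell_\kappa(V)\det V$ are orthogonal in $L^2(\mu_{d/2})$, with squared norms $m_2|\kappa|!\,C_\kappa(I)(p)_\kappa$. Their inner products with $1$ are $m_1\mathbb E_{\mu_{p-1}}\ell_\kappa$.

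To compute these, integrate (b) against $\mu_{p-1}$. This may be done degree by degree: after replacing $\Theta$ by $z\Theta$, the right side is analytic on a small complex disc and is $O(e^{\operatorname{tr}V/2})$ there. The result is
$$\det(I-\Theta)^{-p}\det\big(I+\Theta(I-\Theta)^{-1}\big)^{-(p-1)}=\det(I-\Theta)^{-1}.$$
Comparing coefficients gives $\mathbb E_{\mu_{p-1}}\ell_\kappa=(1)_\kappa C_\kappa(I)$. Orthogonal projection of $1$ now yields
$$\min_{\deg q\le k}\mathbb E(1-q(T)\det T)^2=1-\theta\sum_{|\kappa|\le k}\frac{(1)_\kappa^2\,C_\kappa(I)}{(p)_\kappa\,|\kappa|!}.$$

If $\kappa$ has a third part, $(1)_\kappa$ contains the factor $(0)_{\kappa_3}=0$. For $\kappa=(a,b)$, use (c) together with
$$(1)_\kappa=a!\,(\tfrac12)_b,\qquad (2a+1)!=4^aa!\,(\tfrac32)_a,\qquad (2b)!=4^bb!\,(\tfrac12)_b.$$
The summand becomes $(2a-2b+1)\alpha_a\beta_b$. When $r=1$, the terms with $b>0$ vanish, as they should.

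Finally, the minimum is $m_2$ times the squared distance in $L^2(\mu_p)$ from $1/\det V$ to the symmetric polynomials of degree at most $k$. The function $1/\det V$ has squared norm $1/m_2<\infty$. Polynomials are dense because $\mu_p$ has an exponential moment, and averaging over conjugation makes the approximants symmetric. Hence $\epsilon_k\to0$. ∎

### A.4 Completing the proofs

*Proof of Theorem 1.* Lemmas 1, 3 and 4 give the formula and (i). For (ii), use
$$\epsilon_0=\frac{r(2d-r+3)}{(d+1)(d+2)}.$$
The resulting fraction is at most $(d-1)^2(d+4)/[(d+1)^2(d+2)]<1$.

For (iii), the convergence $\epsilon_k\to0$ gives
$$\epsilon_k=\theta\sum_{b\ge0}\beta_b\sum_{a\ge b,\ a>k-b}(2a-2b+1)\alpha_a .$$
Here $\alpha_a\sim c_*a^{-\nu-2}$ with $c_*=\Gamma(\frac32)\Gamma(\frac d2+2)/\Gamma(\frac r2)$. For fixed $b$, the inner sum is asymptotic to $2c_*k^{-\nu}/\nu$. It is $O(k^{-\nu})$ uniformly in $b$, because every term has $a>k/2$. Gauss's hypergeometric sum gives
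$$\sum_b\beta_b=\frac{\Gamma(\frac{d+3}2)\Gamma(\nu+1)}{\Gamma(\frac d2+1)\Gamma(\nu+\frac32)}.$$
Dominated convergence and $\theta=\nu(\nu+\frac12)/[\frac{d+1}2(\frac d2+1)]$ give the stated constant. ∎

*Proof of Proposition 1.* Lemma 1 and the proof of Lemma 3, without averaging, apply to this prior. They give
$$\lim KR_D(K)=\sigma^2\min_g\mathbb E\|I-g'(W)\|_{\rm HS}^2,$$
over maps of degree at most $D$ that vanish on the support. For such a map, the polynomial $(B,A)\mapsto g(BA)$ vanishes on an open set of $\mathbb R^{d\times r}\times\mathbb R^{r\times d}$. So $g$ vanishes on $\mathcal V$.

Any matrix supported on $r$ entries lies in $\mathcal V$. Hence $g$ has no monomial of degree at most $r$, and the limit is $\sigma^2d^2$ for $D\le r$. For invariant priors, Lemma 2 extends this to $D\le2r$. At $D=2r+1$, a small positive multiple of $\chi(ZZ^\top)Z$ gives a strict improvement, by (4). ∎

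## B PROOF OF THEOREM 2

### B.1 Lower bound

After $l$ layers every token has label degree at most $3^l$. Layer $l+1$ therefore multiplies the query by a matrix of label degree at most $2\cdot3^l$. The query starts at degree zero, so $\hat W$ has label degree at most $3^L-1$. Apply Theorem 1, noting that $\rho_{3^L-1}=\rho_{3^L-2}$.

### B.2 Realizing polynomials

Let $z_i=(x_i,y_i)$, $\Gamma=K^{-1}\sum_iz_iz_i^\top$ and $n_l=(3^l-1)/2$. Thus $n_{l+1}=3n_l+1$.

**Lemma 5.** *Let $\{1\}=\mathcal B_0\subseteq\dots\subseteq\mathcal B_L$ be finite sets of polynomials in $\Gamma$. Suppose each element of $\mathcal B_{l+1}\setminus\mathcal B_l$ is a linear combination of products $f_1f_2f_3\Gamma_{ab}$ with $f_i\in\mathcal B_l$. Then any $\hat W$ with entries in $\operatorname{span}\mathcal B_L$ is computed by $L$ register-free layers of width $2d|\mathcal B_L|$. In particular, every $\hat W$ of degree at most $n_L$ in $\Gamma$ is computable.*

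*Proof.* Index channels by $(f,a)\in\mathcal B_L\times[2d]$. We maintain the following invariant after layer $l$. In a token with input $z$, channel $(f,a)$ holds $f(\Gamma)z_a$ if $f\in\mathcal B_l$, and zero otherwise. The embedding arranges this for $l=0$.

Under the invariant, $\hat\Gamma_{(f_1,a),(f_2,b)}=f_1f_2\Gamma_{ab}$. Take $P$ to be the matrix unit at $((f,c),(f_1,a))$ and $Q$ the matrix unit at $((f_2,b),(f_3,c))$. This head adds $f_1f_2f_3\Gamma_{ab}z_c$ to channel $(f,c)$. Linear combinations of such heads fill all new channels. Merging heads with the same $P$ leaves at most $(\text{width})^2$ heads.

The final query contains $f(\Gamma)x_q$ for every $f\in\mathcal B_L$, so $\hat Wx_q$ can be read out. For the last claim, let $\mathcal B_l$ consist of all monomials of degree at most $n_l$. ∎

### B.3 Two estimators

Set $\Sigma=X^\top X/K$, $S=Y^\top X/K$ and $M=Y^\top Y/K-\sigma^2I$. For $\deg q\le k$, let $\phi(M)=q(M)\chi(M)$, and define
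$$F_0=S(2I-\Sigma)-\phi(M)S,\qquad F_1=F_0-\phi'(M)[SS^\top-M]\,S .$$
For $k\ge0$, their degrees in $\Gamma$ are at most $k+r+1$ and $k+r+2$. For $k<0$ we take $q=0$, and both have degree 2.

Expand in the centered sample means
$$\Delta=\Sigma-I,\qquad B=E^\top X/K,\qquad N=E^\top E/K-\sigma^2I,$$
which are independent of $W$. Write $\simeq$ for equality up to terms of degree at least two in these means. Such terms have coefficients polynomial in $W$, so their $L^2$ norm is $O(1/K)$. Direct expansion gives
$$S=W+W\Delta+B,\qquad S(2I-\Sigma)\simeq W+B,\qquad SS^\top-M\simeq W\Delta W^\top-N .$$

Let $g(Z)=\phi(ZZ^\top)Z$. Taylor's formula gives $F_1\simeq W+B-g(S)$. By (4) and $P_\perp W=0$,
$$F_1-W\simeq B-q(T)\det T\cdot P_\perp BQ_\perp .$$
The entries of $B$ are uncorrelated with variance $\sigma^2/K$. Therefore
$$K\,\mathbb E\|F_1-W\|_F^2\to\sigma^2J(q),\qquad J(q)=r(2d-r)+(d-r)^2\,\mathbb E(1-q(T)\det T)^2. \tag{6}$$

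For every positive definite $\Sigma$, we have $\phi(W\Sigma W^\top)W=g(W\Sigma^{1/2})\Sigma^{-1/2}=0$. Differentiating at $I$ gives $\phi'(WW^\top)[W\Delta W^\top]W=0$. Hence
$$F_0\simeq F_1-\phi'(WW^\top)[N]W.$$
The matrix $N$ is uncorrelated with $B$, and its covariance is $\sigma^4/K$ times a fixed tensor. Thus
$$K\,\mathbb E\|F_0-W\|_F^2\to\sigma^2J(q)+\sigma^4\Xi(q), \tag{7}$$
where $\Xi$ is a quadratic form independent of $\sigma$.

We now apply Lemma 5.

- Taking the optimal $q$ with $k=n_L-r-2$ in (6) proves the upper bound in (3).
- Taking the optimal $q$ with $k=n_L-r-1$ in (7) proves (ii).
- The condition $L\ge L_c$ is equivalent to $n_L\ge r+1$. It allows a constant $q=t>0$ in (7), which gives $\sigma^2d^2-2t\sigma^2(d-r)^2\mathbb E\det T+O(t^2)$. This is below $\sigma^2d^2$ for small $t$. If $L<L_c$, then $3^L-2\le2r$, and the lower bound applies. This proves (i).

### B.4 Polynomial size

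An algebraic branching program is a directed acyclic graph whose edges carry affine functions of $\Gamma$. For vertices $v,w$, let $[v,w]$ be the sum over paths from $v$ to $w$ of the product of their labels. Call a polynomial *small* if it has this form in a program of size polynomial in $d$ and $n_L$. Sizes add under sums and products, and entries and traces of $M^i$ are small for $i\le n_L$.

Let $h_i(M)$ be the coefficient of $z^i$ in $\det(I-zM)^{-1/2}$. The recursions
$$i\,e_i=\sum_{l=1}^i(-1)^{l-1}\operatorname{tr}(M^l)\,e_{i-l},\qquad i\,h_i=\tfrac12\sum_{l=1}^i\operatorname{tr}(M^l)\,h_{i-l}$$
express $e_i$ and $h_i$ as path sums on $\{0,\dots,i\}$ with small edge labels. So both are small.

If $\kappa$ has at most two parts, $\ell_\kappa$ is a combination of zonal polynomials with at most two parts (Muirhead, 1982, §§7.5–7.6). Each of those is a combination of products $h_ih_l$ of the same degree, by the Cauchy identity with two variables on one side (Macdonald, 1995, §VI.10). By Lemma 4, the optimal $q$ is therefore a combination of $O(k^2+1)$ such products. We use this expression to extend it to $d\times d$ matrices.

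It follows that the entries of $F_0$ are small. So are those of $F_1$, since a directional derivative is computed by two copies of a program joined by the differentiated edges.

By the standard homogenization of branching programs (Nisan, 1991), each homogeneous component has a layered program of polynomial size with linear labels. Let $\mathcal B_l$ contain $1$ and all $[v,w]$ from these programs with $w$ at most $n_l$ layers after $v$. A nonempty path of length at most $3n_l+1$ splits into one edge and three paths of length at most $n_l$. Lemma 5 applies with $|\mathcal B_L|$ polynomial, proving (iii). ∎

## C PROOF OF THEOREM 3

Constants are absolute and may change between lines. We use two facts about a standard Gaussian $N\times n$ matrix with $N\ge4n\ge8$.

- Each of the bounds $s_{\max}\le\sqrt N+\sqrt n+t$ and $s_{\min}\ge\sqrt N-\sqrt n-t$ fails with probability at most $e^{-t^2/2}$ (Vershynin, 2012, §5.3).
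- $\Pr(s_{\min}\le t\sqrt N)\le(4t)^{N-n+1}$ (Halko et al., 2011, Proposition A.3). Hence $\|1/s_{\min}\|_{L^p}\le C/\sqrt N$ for $1\le p\le N/4$.

We first prove the claimed bounds for $\mathcal M_D(s)/(s^2rd)$, with $\gamma=s^{-2}$ and $s^2\le r/d$.

### C.1 Lower bound

Revealing $U$ leaves Bayes risk $rds^2/(1+s^2)$. This gives the term 1 in $\Psi$.

Now let $j<r$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^r$. For equivariant $g$, Lemma 2 gives $\|g(W)\|_F^2\ge t_{\min}\operatorname{tr}u_W(T)^2$. By (5) and exchangeability of the rows of $A$,
$$\mathcal M_D(s)\ge\inf_u\mathbb E\Big[r\,t_{\min}\|u_W(T)\mathbf e\|^2+s^2(d-r)^2\big(1-u_W(0)\big)^2\Big]. \tag{8}$$

Bidiagonalize $A$ (Dumitriu & Edelman, 2002). After an orthogonal change of basis fixing $\mathbf e$, we have $T=HH^\top$ with $H$ lower bidiagonal. Its diagonal entries $a_i$ and subdiagonal entries $b_i$ are independent chi variables with $d-i+1$ and $r-i$ degrees of freedom.

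Define $\omega_1=1$ and $\omega_{i+1}=-a_i\omega_i/b_i$ for $i\le j$, with the remaining coordinates zero. Then $H^\top\omega$ vanishes in its first $j$ coordinates. For $1\le l\le j$, the vector $H^\top T^{l-1}\mathbf e$ is supported on its first $l$ coordinates. Thus $\langle\omega,T^l\mathbf e\rangle=0$, and every polynomial $u$ of degree at most $j$ satisfies
$$|u(0)|=|\langle\omega,u(T)\mathbf e\rangle|\le\|\omega\|\,\|u(T)\mathbf e\|.$$

We have $\mathbb Ea_i^{1/2}\le d^{1/4}$ and $\mathbb Eb_i^{-1/2}\le C(r-i)^{-1/4}$. Also $\prod_{l=1}^i(r-l)\ge(r/e)^i$ for $i<r$. Therefore
$$\mathbb E\|\omega\|^{1/2}\le\sum_{i=0}^j(Cd/r)^{i/4}\le2(Cd/r)^{j/4}.$$
With probability at least $1/2$, both $\|\omega\|^2\le C(Cd/r)^j$ and $t_{\min}\ge d/4$ hold. On that event, apply $xu^2+y(1-u)^2\ge\frac12\min(x,y)$ in (8). This gives
$$\mathcal M_D(s)\ge c\min\{rd\,(cr/d)^j,\ s^2d^2\}.$$

### C.2 Upper bound by a scalar filter

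The identity map gives $s^2d^2$, which settles $j=0$. For $j\ge1$, let $Z=W+sG$, let $\lambda_1\ge\dots\ge\lambda_d$ be its squared singular values, and let $Z_r$ be its rank-$r$ truncation. The matrix $Z_r-W$ has rank at most $2r$ and operator norm at most $2s\|G\|$. Hence
$$\mathbb E\|Z_r-W\|_F^2\le Cs^2rd. \tag{9}$$

Take $i=\min\{j,r,\lceil\log_2s^{-2}\rceil\}$, so that $i^2s^2\le C$. Set $F=Z-(I-ZZ^\top/d)^iZ$. Define
$$\eta=\max_{l\le r}\big|\sqrt{\lambda_l/d}-1\big|,\qquad \xi=s^2\|G\|^2/d.$$
Weyl's inequality gives $\lambda_l/d\le\xi$ for $l>r$. Together with the Gaussian bounds, it also gives $\|\eta\|_{L^p}\le C\sqrt{r/d}$ and $\|\xi\|_{L^p}\le Cs^2$ for $p\le6r$.

Separating the top $r$ singular values from the rest,
$$\|F-Z_r\|_F^2\le rd\,(1+\eta)^2\eta^{2i}(2+\eta)^{2i}+d^2i^2\xi^3(1+\xi)^{2i}.$$
By Hölder's inequality, the expectation is at most $rd(Cr/d)^i+Cd^2s^4$. The second term is at most $Cs^2rd$.

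Choose $C_0$ so that $Cr/d\le1/2$. If $i=\lceil\log_2s^{-2}\rceil$, then $(Cr/d)^i\le s^2$. In all cases, (9) gives
$$\mathcal M_D(s)\le Cs^2rd+Crd\,(Cr/d)^{\min(j,r)} .$$
This proves the upper bound for $j<r$. Since $r\ge2$, we have $(Cr/d)^r\le(Cr/d)^22^{2-r}\le C'/d^2$. So it also proves the bound for $j\ge r$ when $s\ge1/d$.

### C.3 Upper bound by the Cayley–Hamilton estimator

It remains to treat $j\ge r$ and $s\le1/d$. Use $F=Z-\chi(ZZ^\top)Z/\mathbb E\det T$, and put
$$\Pi=\frac{\det T}{\mathbb E\det T},\qquad\delta=\frac{s\|G\|}{\sqrt{t_{\min}}},\qquad\zeta=2\delta+(d+1)\delta^2 .$$
By Section A.3, $\mathbb E\Pi^2=1/\theta\le2$ and $\operatorname{Var}\Pi\le Cr/d$.

Order the $t_l$ decreasingly, and let $\Lambda=\sum_{l>r}\lambda_l\le d\delta^2t_{\min}$. For $l\le r$, Weyl's inequality gives $\lambda_l\ge t_l(1-\delta)_+^2$ and $\lambda_l+\Lambda\le t_l(1+\zeta)$. Since $e_i(\lambda_{r+1},\dots,\lambda_d)\le\Lambda^i$,
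$$\prod_{i\le r}\lambda_i\le e_r(\lambda_{-l})\le\prod_{i\le r}(\lambda_i+\Lambda)\quad(l>r),$$
$$e_r(\lambda_{-l})\le\Lambda\prod_{i\le r,\ i\ne l}(\lambda_i+\Lambda)\quad(l\le r).$$
The numbers $e_r(\lambda_{-l})$ are the eigenvalues of $\chi(ZZ^\top)$. Summing over the singular values gives
$$\|F-Z_r\|_F^2\le s^2\|G\|^2\Big[2d(1-\Pi)^2+\Pi^2(1+\zeta)^{2r}\big(2dr^2\zeta^2+rd^2\delta^2\big)\Big].$$

Weighting by $\theta\Pi^2$ makes $T$ Wishart with $d+4$ degrees of freedom and leaves $G$ unchanged. Under this law, $\|\delta\|_{L^p}\le Cs$ for $p\le12r$. Since $ds\le1$, it follows that $\|\zeta\|_{L^p}\le Cs$ for $p\le6r$. Hölder's inequality now yields
$$\mathbb E\|F-Z_r\|_F^2\le Cs^2d\,\big(r+dr^2s^2+rd^2s^2\big)\le Cs^2rd .$$
With (9), this completes the denoising bounds.

### C.4 Returning to regression

Since $K\ge4d$, the largest eigenvalue of $X^\top X$ is at most $4K$ with probability at least $1/2$. Lemma 1 gives $R_D(K)\ge\frac12\mathcal M_D\big(\sigma/(2\sqrt K)\big)$.

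The smallest eigenvalue is at least $K/16$ outside an event of probability at most $e^{-K/32}$. By Cauchy–Schwarz, that event contributes at most $Cd^2(\sigma^2/K)e^{-K/64}\le C\sigma^2/K$ to the upper bound of Lemma 1. Hence
$$R_D(K)\le\mathcal M_D\big(4\sigma/\sqrt K\big)+C\sigma^2/K .$$
The hypothesis $\gamma\ge16d/r$ puts both noise levels in the range $s^2\le r/d$, and the theorem follows. ∎
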